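\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{natbib}
\usepackage{parskip}

\DeclareMathOperator{\tr}{tr}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem*{remark}{Remark}

\title{\bf Asymptotic Worst-Case Conditional Coverage of the Chebyshev Ellipsoid with Estimated Mean and Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The empirical Chebyshev inequality bounds the average mass missed by the Mahalanobis ellipsoid of $N$ i.i.d.\ samples in $\R^d$. We study the mass missed by the ellipsoid that is actually computed, in the worst case over all distributions. Fix the Chebyshev level $p$ and a confidence level $1-\delta$, and let first $N$ and then $d$ tend to infinity. We show that the best possible guarantee is
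$p+\sqrt{p/N}\,\big(\sqrt{1-p}\,\Phi^{-1}(1-\delta)-\sqrt{8\log d}+o(1)\big)$,
where $\Phi$ is the normal distribution function. In the same limit, the largest probability of missing more than the Chebyshev bound is $d^{-4/(1-p)+o(1)}$. Both values are attained by distributions built from dual BCH codes. We also give a weaker tail bound that holds for every sample size and dimension.
\end{abstract}

\section{Introduction}

The multivariate Chebyshev inequality states that a random vector $\xi\in\R^d$ with mean $\mu$ and nonsingular covariance $\Sigma$ satisfies
\[
\Prob\big((\xi-\mu)^\top\Sigma^{-1}(\xi-\mu)\ge\lambda^2\big)\le p\coloneqq d/\lambda^2 ,
\]
and this is tight for $p<1$ \citep{Chen,Navarro}. Building on the scalar result of \citet{Saw}, \citet{SVG} showed that the two moments can be replaced by the sample mean $\mu_N$ and the unbiased sample covariance $\Sigma_N$ of $N$ i.i.d.\ observations. With a rounding omitted, their inequality for a new observation reads
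\begin{equation}\label{eq:svg}
\Prob^{N+1}\big((\xi_{N+1}-\mu_N)^\top\Sigma_N^{-1}(\xi_{N+1}-\mu_N)\ge\lambda^2\big)
\le \beta_N\coloneqq\frac{d(N^2-1+N\lambda^2)}{N^2\lambda^2}.
\end{equation}
They propose the resulting ellipsoid as an outlier test and as an uncertainty set for robust optimization.

In both uses the ellipsoid is typically computed once and then kept. What matters is then the mass $V_N$ that this particular ellipsoid misses, whereas \eqref{eq:svg} bounds only $\E V_N$. The distinction can be serious: some prediction sets that are valid on average have no distribution-free guarantee conditional on the data \citep{Bian}. The classical benchmark is a tolerance region cut out by an order statistic of a fixed continuous score \citep{Wilks,Vovk}. Its missed mass has a beta law, whose $(1-\delta)$-quantile at level $p$ is
\begin{equation}\label{eq:wilks}
p+\sqrt{p(1-p)/N}\;\Phi^{-1}(1-\delta)+o(N^{-1/2}).
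\end{equation}

The general tools available for a fitted ellipsoid give less than \eqref{eq:wilks}. Confidence regions for the moments require assumptions such as bounded support \citep{Delage}. Uniform convergence over all ellipsoids adds a term of order $d/\sqrt N$, which corresponds to the sample sizes of order $d^2$ in recent work on confidence ellipsoids \citep{Gao}. The martingale method of \citet{AdenAli} converts leave-one-out bounds into high-probability bounds, but it multiplies the leading term by a constant. We know of no earlier result that identifies the worst-case quantiles of $V_N$ at the scale $N^{-1/2}$.

In this paper we identify them in the limit where $N\to\infty$ first and $d\to\infty$ afterwards. The dimension turns out to help. The Chebyshev ellipsoid improves on \eqref{eq:wilks} by $\sqrt{8p\log d/N}$, uniformly over all distributions and without moment assumptions. An explicit example shows that it improves by no more. The example places mass close to $p$ on $O(d^2)$ vertices of a cube and the remaining mass at the center.

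\section{Main Results}

We first fix the quantities of interest. For a positive semidefinite matrix $M$, possibly singular, we read $v^\top M^{-1}v$ as $\lim_{\rho\downarrow0}v^\top(M+\rho I)^{-1}v\in[0,\infty]$. Thus points outside the affine hull of the data count as missed.

\begin{definition}
Let $N\ge2$ and let $\xi_1,\dots,\xi_N$ be i.i.d.\ with law $\Prob$ on $\R^d$. Put
\[
\mu_N\coloneqq\frac1N\sum_{i=1}^N\xi_i,\qquad
\Sigma_N\coloneqq\frac1{N-1}\sum_{i=1}^N(\xi_i-\mu_N)(\xi_i-\mu_N)^\top .
\]
For $\lambda>0$, the \emph{missed mass} is the random variable
\[
V_N\coloneqq\Prob\big(\{\xi:(\xi-\mu_N)^\top\Sigma_N^{-1}(\xi-\mu_N)\ge\lambda^2\}\big).
\]
Its \emph{worst-case tail} and \emph{worst-case quantile} are
\[
\Psi_N(\eps)\coloneqq\sup_{\Prob}\Prob^N(V_N>\eps),\qquad
q_N(\delta)\coloneqq\inf\{\eps:\Psi_N(\eps)\le\delta\},
\]
where the supremum runs over all Borel probability measures on $\R^d$.
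\end{definition}

The worst distribution may therefore change with $N$. In the first two theorems $d$ is fixed, and
\begin{equation}\label{eq:regime}
p\in(0,1),\qquad \lambda^2=d/p,\qquad z\in\R,\qquad
\eps_N=p+z\sqrt{p/N}+o(N^{-1/2}).
\end{equation}
We begin with the lower bound.

\begin{theorem}\label{thm:lower}
For every $d\ge2$, under \eqref{eq:regime},
\[
\liminf_{N\to\infty}\Psi_N(\eps_N)\ge
\Big(1-\frac6{\sqrt{\log d}}\Big)\,\Phi\Big(-\frac{z+\sqrt{8\log d}}{\sqrt{1-p}}\Big).
\]
This remains true if the supremum is restricted to laws with at most $8d^2+1$ atoms.
\end{theorem}

No distribution does appreciably worse.

\begin{theorem}\label{thm:upper}
There is an absolute constant $d_0$ such that for every $d\ge d_0$, under \eqref{eq:regime},
\[
\limsup_{N\to\infty}\Psi_N(\eps_N)\le\Phi\Big(-\frac{z+t_d}{\sqrt{1-p}}\Big)+e^{-(\log d)^2},
\qquad t_d\coloneqq\sqrt{8\log d-52\log\log d}.
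\]
Moreover, for every $d\ge1$ the left-hand side is at most $\Phi(-z/\sqrt{1-p})$.
\end{theorem}

Since $\sqrt{8\log d}-t_d\to0$, the shifts in the two theorems agree up to an additive $o(1)$.

\begin{corollary}\label{cor}
Fix $p,\delta\in(0,1)$ and let $\lambda^2=d/p$. With $o(1)$ denoting terms that vanish as $d\to\infty$, the following hold.
\begin{enumerate}
\item[(a)] The lower and upper limits of $\sqrt{N/p}\,(q_N(\delta)-p)$ as $N\to\infty$ are both
\[
\sqrt{1-p}\;\Phi^{-1}(1-\delta)-\sqrt{8\log d}+o(1).
\]
\item[(b)] The lower and upper limits of $\Psi_N(p)$ and of $\Psi_N(\beta_N)$ as $N\to\infty$ are all
\[
d^{-4/(1-p)+o(1)} .
\]
\end{enumerate}
\end{corollary}

\begin{remark}
The value of $d_0$ given by our proof is very large, and we do not quantify how large $N$ must be in terms of $d$. The results above describe the limits of what can be guaranteed. They are not numerical certificates for a given sample.
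\end{remark}

Our last result is such a certificate. It does not capture the gain $\sqrt{8\log d}$, but it involves the dimension only through $\beta_N$.

\begin{theorem}\label{thm:finite}
For all $d\ge1$, $N\ge2$, $\lambda>0$ and $\eps$ with $\beta_N<\eps<1$,
\[
\Psi_N(\eps)\le2\exp\Big(-\frac{N(\eps-\beta_N)^2}{4(\eps+\beta_N)}\Big).
\]
\end{theorem}

\section{Proof of the Main Results}

We use four lemmas. The first two concern a Gaussian process on the sphere, and the other two connect that process to the missed mass.

Write $\zeta=(1,\xi)\in\R^{d+1}$, $M_N=N^{-1}\sum_{i}\zeta_i\zeta_i^\top$ and $\Lambda=1+\lambda^2$. The invertible map $(v_0,v)\mapsto(v_0,v-v_0\mu_N)$ makes $M_N$ block diagonal, which gives
\begin{equation}\label{eq:lift}
\zeta^\top M_N^{-1}\zeta=1+\frac N{N-1}(\xi-\mu_N)^\top\Sigma_N^{-1}(\xi-\mu_N).
\end{equation}

Call a probability measure $\nu$ on the unit sphere of $\R^d$ \emph{balanced} if $\int x\,d\nu=0$ and $\int xx^\top d\nu=I/d$. For such a measure and $p\in(0,1)$, consider the kernel
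\[
k(x,x')=k_x(x')\coloneqq d\,(x^\top x')^2-1+2p\,x^\top x' .
\]
It is positive semidefinite, because $d(x^\top x')^2-1=d\tr[(xx^\top-I/d)(x'x'^\top-I/d)]$. The same identity shows that the span $H\subset L^2(\nu)$ of the functions $k_x$ has dimension at most $n\coloneqq d(d+3)/2$. Also,
\begin{equation}\label{eq:kernel}
k(x,x)=D\coloneqq d-1+2p,\qquad \int k(x,x')\,d\nu(x')=0,\qquad k\ge-1-p^2/d\ge-2 .
\end{equation}
Let $T$ be the integral operator on $L^2(\nu)$ with kernel $k$. Its range lies in $H$. By \eqref{eq:kernel} we have $\int|k(x,x')|\,d\nu(x')\le4$, so Schur's test gives $\|T\|\le4$.

For a subspace $F\subset H$ with orthogonal projection $\Pi_F$, define
\[
\sigma_F(x)\coloneqq\|\Pi_Fk_x\|_{L^2(\nu)},\qquad s(F)\coloneqq\int\sigma_F\,d\nu .
\]
Codimensions are taken in $H$, and we abbreviate $L=\log d$. The first lemma adapts the trace--rank argument of \citet{Welch}. That argument bounds $\int\sigma_H^2\,d\nu$ from below. We need a bound on the first moment that survives the removal of many directions.

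\begin{lemma}\label{lem:spread}
Let $d$ exceed a suitable absolute constant. For every $p\in(0,1)$ and every balanced $\nu$, at least one of the following holds:
\begin{enumerate}
\item[(i)] $s(F)\ge\sqrt2-2/L$ for every $F$ of codimension less than $m\coloneqq\lceil d^2/L^{10}\rceil$;
\item[(ii)] $s(F)\ge L/17$ for every $F$ of codimension less than $\lceil\sqrt d\,\rceil$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\|\cdot\|_1$ and $\|\cdot\|_2$ be the trace and Hilbert--Schmidt norms. We identify a bounded function $w$ with the operator of multiplication by $w$. Then
\begin{equation}\label{eq:traces}
\tr(Tw)=D\int w\,d\nu,\qquad
\|\Pi_FTw\|_1^2\le\dim F\;\|\Pi_FTw\|_2^2=\dim F\int w^2\sigma_F^2\,d\nu .
\end{equation}
Let $\kappa$ be the sum of the $m$ largest eigenvalues of $T$, padded with zeros if necessary.

Suppose first that $\kappa\le D/L^2$, and let $F$ have codimension less than $m$. Write $s=s(F)$ and take $w=(\sigma_F+1/L)^{-1/2}\le\sqrt L$. The operator $(\Pi_H-\Pi_F)T$ has rank less than $m$, and its singular values are bounded by those of $T$. Its trace norm is therefore at most $\kappa$. Jensen's inequality and \eqref{eq:traces} give
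\[
\frac D{\sqrt{s+1/L}}\le\tr(Tw)\le\|\Pi_FTw\|_1+\kappa\sqrt L\le\sqrt{ns}+DL^{-3/2}.
\]
If $s>2$ there is nothing to prove. Otherwise, multiplying by $\sqrt{s+1/L}\le2$ yields
\[
s+1/L\ge(1-2L^{-3/2})\,D/\sqrt n .
\]
Since $D/\sqrt n=\sqrt2+O(1/d)$, statement (i) holds for large $d$.

Now suppose that $\kappa>D/L^2$, and let $F$ have codimension at most $\sqrt d$. Choose a subspace $E\subset H$ spanned by at most $m$ eigenvectors with $\tr(\Pi_ET)=\kappa$, and put $F'=E\cap F$. Since $\|T\|\le4$, for large $d$ we have
\[
\tr(\Pi_{F'}T)\ge\kappa-4\sqrt d\ge D/(2L^2).
\]
Write $s=s(F)$ and $U=\{x:\sigma_F(x)>16L^4s\}$, so that $\nu(U)\le1/(16L^4)$. Then
\[
\|\Pi_{F'}T1_U\|_1\le\|T^{1/2}\|_2\,\|T^{1/2}1_U\|_2=D\sqrt{\nu(U)}\le D/(4L^2).
\]
On the complement of $U$ we have $\sigma_{F'}^2\le\sigma_F^2\le16L^4s\,\sigma_F$. Hence \eqref{eq:traces} gives
\[
\|\Pi_{F'}T1_{U^c}\|_1\le4L^2s\sqrt m .
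\]
The last three displays imply $s\ge D/(16L^4\sqrt m)=(1+o(1))L/16$, which proves (ii).
\end{proof}

From now on $g$ is a standard Gaussian vector in $H$, and $Z$ is an independent standard normal variable. The symbol $\Pr$ refers to these auxiliary variables.

\begin{lemma}\label{lem:gauss}
There is an absolute constant $d_0$ with the following property. If $d\ge d_0$, $p\in(0,1)$, $\nu$ is balanced and $a\in L^1(\nu)$ satisfies $\int a\,d\nu\le t_d$, then
\[
\Pr\big(\ip g{k_x}\le a(x)\text{ for $\nu$-a.e.\ }x\big)\le e^{-L^2}.
\]
\end{lemma}

\begin{proof}
For a subspace $F\subset H$, consider the closed convex set
\[
\mathcal K(F,a)=\{v\in F:\ip v{k_x}\le a(x)\text{ for $\nu$-a.e.\ }x\}.
\]
Let $\gamma_j$ be the supremum of its standard Gaussian measure in $F$, over all $F$ of codimension $j$ and all $a$ with $\int a\,d\nu\le t_d$. We claim that if $s(F)\ge s_0>0$ for every $F$ of codimension $j$, then
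\begin{equation}\label{eq:slice}
\gamma_j\le\Phi(t_d/s_0)\,\gamma_{j+1}.
\end{equation}

Take such $F$ and $a$ with $\mathcal K=\mathcal K(F,a)$ nonempty. Using a countable dense subset of $\mathcal K$, we find a set $X$ of full measure such that $\ip v{k_x}\le a(x)$ for all $v\in\mathcal K$ and $x\in X$. In particular, $a(x)\ge0$ whenever $x\in X$ and $\sigma_F(x)=0$. Some $x_0\in X$ must satisfy
\[
\sigma_F(x_0)>0,\qquad a(x_0)\le(t_d/s_0)\,\sigma_F(x_0),
\]
since otherwise $\int a\,d\nu>(t_d/s_0)s(F)\ge t_d$. With the unit vector $u=\Pi_Fk_{x_0}/\sigma_F(x_0)$, the set $\mathcal K$ lies in the half-space $\ip vu\le t_d/s_0$. Its section at height $\ip vu=r$ is a translate of $\mathcal K(F\cap u^\perp,a_r)$, where $a_r(x)=a(x)-r\ip u{k_x}$. By \eqref{eq:kernel}, $a_r$ has the same integral as $a$. Fubini's theorem now gives \eqref{eq:slice}.

In case (ii) of Lemma~\ref{lem:spread} we have $t_d\le L/17$ for large $d$. Iterating \eqref{eq:slice} gives $\gamma_0\le\Phi(1)^{\sqrt d}\le e^{-L^2}$.

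In case (i), put $r_d=t_d/(\sqrt2-2/L)$. Then $r_d^2/2=2L-13\log L+O(1)$, so $\Phi(-r_d)\ge c\,d^{-2}L^{25/2}$ for an absolute constant $c>0$. For large $d$, iteration gives
\[
\gamma_0\le\Phi(r_d)^m\le\exp\big(-m\Phi(-r_d)\big)\le\exp(-cL^{5/2})\le e^{-L^2}.\qedhere
\]
\end{proof}

The next lemma shows where this Gaussian process comes from.

\begin{lemma}\label{lem:clt}
Let $\lambda^2=d/p$. Let $e\in\R^{d+1}$ be a unit vector and let $\nu$ be balanced on the unit sphere of $e^\perp\cong\R^d$. Let $Q$ be the law of a vector that equals $e$ with probability $1-p$, and $e+\lambda X$ with $X\sim\nu$ otherwise. Suppose that laws $Q_N$, supported in a common ball, converge weakly to $Q$. If $y_1,\dots,y_N$ are i.i.d.\ with law $Q_N$, then
\begin{equation}\label{eq:AN}
A_N\coloneqq N^{-1/2}\sum_{i=1}^N\big(y_iy_i^\top-\E y_iy_i^\top\big)
\end{equation}
converges in distribution to a Gaussian matrix $A$. As random functions of a unit vector $x\in e^\perp$,
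\[
(e+\lambda x)^\top A(e+\lambda x)\ \overset{\rm law}=\ \frac{\lambda^2}{\sqrt p}\Big(\sqrt{1-p}\,Z+\ip g{k_x}\Big).
\]
\end{lemma}

\begin{proof}
The summands are uniformly bounded. By Lindeberg's theorem, the limit is centered Gaussian with the covariance of $YY^\top$, where $Y\sim Q$. The variable $((e+\lambda x)^\top Y)^2-1$ vanishes if $Y=e$. If $Y=e+\lambda X$, it equals
\[
\lambda^4(x^\top X)^2+2\lambda^2x^\top X=(\lambda^2/p)\big(1+k(x,X)\big).
\]
By \eqref{eq:kernel}, the covariance of these variables at $x$ and $x'$ is
\[
(\lambda^2/p)^2\big[p(1+\ip{k_x}{k_{x'}})-p^2\big]=(\lambda^4/p)\big[1-p+\ip{k_x}{k_{x'}}\big].\qedhere
\]
\end{proof}

The last lemma reduces arbitrary distributions to this situation. Since moments need not exist, we normalize with a regularized version of the scatter functional of \citet{Maronna}.

\begin{lemma}\label{lem:reduce}
For every $d\ge1$, under \eqref{eq:regime},
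\[
\limsup_{N\to\infty}\Psi_N(\eps_N)\le\sup_{\nu,a}\,
\Pr\Big(\sqrt{1-p}\,Z+\ip g{k_x}\le a(x)\text{ for $\nu$-a.e.\ }x\Big),
\]
where $\nu$ ranges over balanced measures and $a$ over functions in $L^1(\nu)$ with $\int a\,d\nu\le-z$.
\end{lemma}

\begin{proof}
We work along a subsequence on which $\Psi_N(\eps_N)$ tends to its upper limit, and pass to further subsequences without changing notation.

\emph{Step 1: normalization.}
Replacing $\xi$ by $\xi1_{\{|\xi|\le r\}}$ changes the sample with probability at most $N\Prob(|\xi|>r)$. If the sample is unchanged, $V_N$ changes by at most $\Prob(|\xi|>r)$. The inequality in the definition of $\Psi_N$ is strict, so laws with bounded support give the same supremum.

By \eqref{eq:lift}, every missed point has $\zeta^\top M_N^{-1}\zeta>\Lambda$. Thus $V_N$ is at most the increasing limit, as $\rho\downarrow0$, of
\[
V_N^\rho\coloneqq\Prob\big(\{\xi:\zeta^\top(M_N+\rho I)^{-1}\zeta>\Lambda\}\big).
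\]
For each $N$ we can therefore choose a law $\Prob$ with bounded support and $\rho\in(0,1/N]$ such that $\Prob^N(V_N^\rho>\eps_N)\ge\Psi_N(\eps_N)-1/N$.

Put $K=2\Lambda$ and $w_B(\zeta)=\min\{1,K/(\zeta^\top B^{-1}\zeta)\}$. The continuous map $B\mapsto\rho I+\E[w_B(\zeta)\zeta\zeta^\top]$ sends the compact convex set $\{B:\rho I\preceq B\preceq\rho I+\E\zeta\zeta^\top\}$ into itself. By Brouwer's theorem it has a fixed point $B$. Define
\[
y=\sqrt{w_B(\zeta)}\,B^{-1/2}\zeta,\qquad e_N=B^{1/2}(1,0,\dots,0)^\top,
\]
and let $Q_N$ be the law of $y$. Then
\begin{equation}\label{eq:y}
|y|^2\le K,\qquad \E yy^\top=I-\rho B^{-1},\qquad |e_N|^2\le1+\rho,\qquad
e_N^\top y=1\ \text{ if }|y|^2<K .
\end{equation}
In particular $|y|^2\ge1-\rho$. With $A_N$ as in \eqref{eq:AN}, the bound $w_B\le1$ gives
\[
B^{-1/2}(M_N+\rho I)B^{-1/2}\succeq I+A_N/\sqrt N .
\]

\emph{Step 2: missed points lie in a shell.}
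Fix $R>0$ and let $\mathcal E_N$ be the event $\{V_N^\rho>\eps_N,\ \|A_N\|\le R\}$. Since $\E\tr A_N^2\le K^2$,
\begin{equation}\label{eq:EN}
\Psi_N(\eps_N)\le\Prob^N(\mathcal E_N)+K^2/R^2+1/N .
\end{equation}
It suffices to bound $\Prob^N(\mathcal E_N)$ along a subsequence and then let $R\to\infty$. We may thus assume that $\Prob^N(\mathcal E_N)>0$ for every $N$ considered.

Put $a_N(y)=\sqrt N(|y|^2-\Lambda)$, and let $\sqrt N\ge2R$. On $\mathcal E_N$, every point counted in $V_N^\rho$ satisfies
\begin{equation}\label{eq:missed}
y^\top A_Ny\le a_N(y)+2KR^2/\sqrt N .
\end{equation}
Indeed, if $|y|^2=K$, then $a_N(y)=\Lambda\sqrt N\ge KR$. If $|y|^2<K$, then $y=B^{-1/2}\zeta$, and
\[
\Lambda<y^\top(I+A_N/\sqrt N)^{-1}y\le|y|^2-y^\top A_Ny/\sqrt N+2KR^2/N .
\]
For large $N$ all these points lie in the deterministic set $S_N=\{y:a_N(y)\ge-C\}$, where $C=KR+1$. Consequently $\pi_N\coloneqq Q_N(S_N)>\eps_N$.

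Let $\alpha_N$ be the signed measure $a_N1_{S_N}Q_N$. By \eqref{eq:y},
\[
d+1\ge\E|y|^2\ge(1-\rho)(1-\pi_N)+\Lambda\pi_N+\alpha_N(\R^{d+1})/\sqrt N .
\]
Since $d=p\lambda^2$, it follows that
\begin{equation}\label{eq:budget}
-C\le\alpha_N(\R^{d+1})\le\lambda^2\sqrt N(p-\pi_N)+N^{-1/2}\le-\lambda^2\sqrt p\,z+o(1).
\end{equation}
Hence $\pi_N\to p$. Because $a_N\ge-C$ on $S_N$, the total variation of $\alpha_N$ is also bounded.

\emph{Step 3: the limiting distribution.}
Along a subsequence, $e_N\to e$ and, weakly on the ball $\{|y|^2\le K\}$,
\[
\alpha_N\to\alpha,\qquad 1_{S_N}Q_N\to p\nu',\qquad 1_{S_N^c}Q_N\to(1-p)\nu'',
\]
where $\nu',\nu''$ are probability measures and $\alpha\ge-Cp\nu'$. Put $Q=p\nu'+(1-p)\nu''$.

The bound on the variation of $\alpha_N$ shows that $\nu'$ is carried by $\{|y|^2=\Lambda\}$. The measure $\nu''$ is carried by $\{|y|\ge1\}$. Thus $\int|y|^2dQ\ge p\Lambda+1-p=d+1$, while $\int yy^\top dQ\preceq I$. Both must be equalities, and so $\nu''$ is carried by the unit sphere.

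By \eqref{eq:y} we have $\int(K-|y|^2)\,|e_N^\top y-1|\,dQ_N=0$. In the limit this gives $e^\top y=1$ for $Q$-a.e.\ $y$. Since $|e|\le1$, we conclude that $|e|=1$ and that $\nu''$ is the point mass at $e$. Likewise, $\nu'$ is the law of $e+\lambda X$, where $X$ has some law $\nu$ on the unit sphere of $e^\perp$. The identity $\int yy^\top dQ=I$ says that $\nu$ is balanced. Lemma~\ref{lem:clt} therefore applies, and $A_N\to A$ in distribution.

\emph{Step 4: the limiting event.}
On $\mathcal E_N$, inequality \eqref{eq:missed} holds on all of $S_N$ except a set of $Q_N$-measure at most $\pi_N-\eps_N=o(1)$. On that set, $y^\top A_Ny-a_N(y)\le KR+C$. Thus for each continuous $\varphi\ge0$ on the ball, we have on $\mathcal E_N$
\[
p\int\varphi(y)\,y^\top A_Ny\,d\nu'\le\int\varphi\,d\alpha+o(1),
\]
with a deterministic $o(1)$. Apply the portmanteau theorem to finitely many such $\varphi$, and then exhaust a countable dense family of them. We find that $\limsup\Prob^N(\mathcal E_N)$ is at most the probability that
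\begin{equation}\label{eq:measures}
p\,(y^\top Ay)\,\nu'\le\alpha\quad\text{as measures.}
\end{equation}
Write the density of the absolutely continuous part of $\alpha$ with respect to $\nu'$, at $y=e+\lambda x$, as $\lambda^2\sqrt p\,a(x)$. The singular part is nonnegative because $\alpha\ge-Cp\nu'$. Hence \eqref{eq:budget} gives $\int a\,d\nu\le-z$. Finally, \eqref{eq:measures} implies $y^\top Ay\le(\lambda^2/\sqrt p)\,a(x)$ almost everywhere. The result follows from Lemma~\ref{lem:clt} and \eqref{eq:EN}.
\end{proof}

The theorems can now be assembled from these lemmas.

\subsection*{Proof of Theorem~\ref{thm:lower}}

The dual BCH construction gives, for each $r$, a uniform probability space with at most $2\cdot4^r$ points that carries $2^r-1$ unbiased signs, any four of which are independent \citep{ABI}. Choose $r$ with $d<2^r\le2d$ and keep $d$ of the signs. Let $\nu$ be the law of the resulting sign vector divided by $\sqrt d$. Then $\nu$ is balanced and has at most $8d^2$ atoms.

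Let $x$ be an atom and $X\sim\nu$. The first four moments of $d\,x^\top X$ are those of a sum of $d$ independent signs, namely $0$, $d$, $0$ and $3d^2-2d$. Therefore
\[
\operatorname{Var}\ip g{k_x}=\int k_x^2\,d\nu=2-\frac2d+\frac{4p^2}d\le2+\frac2d\le3 .
\]
Since $8L/(4+4/d)\ge2L-2L/d\ge2L-1$, the union bound and the estimate $\Phi(-u)\le e^{-u^2/2}/(u\sqrt{2\pi})$ give
\begin{equation}\label{eq:max}
\Pr\Big(\max_x\ip g{k_x}>\sqrt{8L}\Big)
\le8d^2\,\frac{\sqrt3}{\sqrt{16\pi L}}\,\exp(1-2L)\le\frac6{\sqrt L},
\end{equation}
where the maximum is over the atoms.

For large $N$, let $\xi$ equal $\lambda X$ with probability $\pi_N=\eps_N+1/N$, and $0$ otherwise. If the ellipsoid misses every point $\lambda x$, then $V_N\ge\pi_N>\eps_N$. Lemma~\ref{lem:clt} applies to $y=\zeta$ with $e=(1,0,\dots,0)^\top$. Moreover,
\[
M_N=\operatorname{diag}\big(1,(\pi_N/p)I\big)+A_N/\sqrt N,\qquad
\pi_N/p=1+z/\sqrt{pN}+o(N^{-1/2}).
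\]
Expanding the inverse, we obtain, jointly for the finitely many vectors $\zeta=(1,\lambda x)$,
\[
\sqrt N\big(\zeta^\top M_N^{-1}\zeta-\Lambda\big)\longrightarrow
-\frac{\lambda^2}{\sqrt p}\Big(z+\sqrt{1-p}\,Z+\ip g{k_x}\Big)
\quad\text{in distribution.}
\]
By \eqref{eq:lift}, a point is missed exactly when $\zeta^\top M_N^{-1}\zeta\ge\Lambda+\lambda^2/(N-1)$. Hence
\[
\liminf_{N\to\infty}\Prob^N(V_N>\eps_N)\ge\Pr\Big(z+\sqrt{1-p}\,Z+\max_x\ip g{k_x}<0\Big).
\]
The theorem follows from \eqref{eq:max} and the independence of $Z$ and $g$. \qed

\subsection*{Proof of Theorem~\ref{thm:upper}}

Take $\nu$ and $a$ as in Lemma~\ref{lem:reduce}, and condition on $Z$. If $\sqrt{1-p}\,Z\ge-z-t_d$, the function $a-\sqrt{1-p}\,Z$ has integral at most $t_d$. Lemma~\ref{lem:gauss} then bounds the conditional probability by $e^{-L^2}$. The remaining values of $Z$ have probability $\Phi(-(z+t_d)/\sqrt{1-p})$. This proves the first assertion.

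For the second, integrate the inequality in Lemma~\ref{lem:reduce} against $\nu$. By \eqref{eq:kernel}, it implies $\sqrt{1-p}\,Z\le-z$. \qed

\subsection*{Proof of Corollary~\ref{cor}}

For (a), fix $\eta>0$ and put $z_\pm=\sqrt{1-p}\,\Phi^{-1}(1-\delta)-\sqrt{8L}\pm\eta$. For large $d$, Theorem~\ref{thm:upper} gives $\limsup_N\Psi_N(p+z_+\sqrt{p/N})<\delta$, and Theorem~\ref{thm:lower} gives $\liminf_N\Psi_N(p+z_-\sqrt{p/N})>\delta$. Since $\Psi_N$ is nonincreasing, $q_N(\delta)$ eventually lies between these two thresholds.

For (b), note that $\beta_N=p+O(1/N)$, so both thresholds correspond to $z=0$. Now apply the two theorems and use $\log\Phi(-u)\sim-u^2/2$ as $u\to\infty$. \qed

\subsection*{Proof of Theorem~\ref{thm:finite}}

We compare a forward and a backward exposure of the sample, as in \citet{AdenAli}. The backward step uses the counting argument of \citet{SVG}.

Write $\beta=\beta_N$, $\tau=1/N+\lambda^2/(N-1)$ and $\eta=\tau/(1+\tau)$. A direct calculation gives $\beta=d/((N+1)\eta-1)$. For $\ell\le N$, set
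\[
G_\ell=\sum_{i=1}^\ell\zeta_i\zeta_i^\top,\qquad
v_\ell=\Prob\big(\{\xi:\zeta^\top G_\ell^{-1}\zeta\ge\tau\}\big).
\]
The sequence $v_\ell$ is nonincreasing, and $v_N=V_N$ by \eqref{eq:lift}. Call step $\ell$ \emph{quiet} if $\zeta_\ell^\top G_{\ell-1}^{-1}\zeta_\ell<\tau$.

The numbers $h_i=\zeta_i^\top G_\ell^{-1}\zeta_i$, for $i\le\ell$, form the diagonal of an orthogonal projection of rank at most $d+1$ whose range contains the all-ones vector. Hence $h_i\ge1/\ell$ and $\sum_i(h_i-1/\ell)\le d$. We also have $\zeta_\ell^\top G_{\ell-1}^{-1}\zeta_\ell=h_\ell/(1-h_\ell)$, so step $\ell$ is quiet exactly when $h_\ell<\eta$. Condition on the multiset $\{\zeta_1,\dots,\zeta_\ell\}$ and on $\zeta_{\ell+1},\dots,\zeta_N$. If $\ell\eta>1$, exchangeability shows that step $\ell$ fails to be quiet with conditional probability at most $d/(\ell\eta-1)$.

Since $\beta<1$, we have $(N+1)\eta-1>1$, and so $\eta/((N+1)\eta-1)<2/(N+1)$. Let $J=\lfloor(N+1)(\eps-\beta)/(2(\eps+\beta))\rfloor$. For $\ell=N+1-j$ with $1\le j\le J$, it follows that $\ell\eta>1$ and
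\[
\frac d{\ell\eta-1}\le\frac\beta{1-2j/(N+1)}\le\frac{\eps+\beta}2 .
\]
Let $\mathcal A$ be the event that $V_N>\eps$ and the last $J$ steps are quiet. The variable $V_N$ depends only on the multiset of observations, so conditioning backwards gives
\[
\Prob^N(\mathcal A)\ge\Prob^N(V_N>\eps)\,\big(1-(\eps+\beta)/2\big)^J .
\]
On $\mathcal A$, each of these steps is quiet although $v_{\ell-1}>\eps$. Conditioning forwards therefore gives $\Prob^N(\mathcal A)\le(1-\eps)^J$. We conclude that
\[
\Prob^N(V_N>\eps)\le\Big(\frac{1-\eps}{1-(\eps+\beta)/2}\Big)^J\le\exp\Big(-\frac{J(\eps-\beta)}2\Big).
\]
Removing the floor in $J$ costs a factor of at most $\exp(1/2)<2$. \qed

\section{Applications}

Suppose that an outlier test is fitted once and then applied to a long stream of independent observations from the same source. Its long-run false alarm rate is $V_N$. Theorem~\ref{thm:finite} shows that, for any distribution and with probability at least $1-\delta$,
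\[
V_N\le\beta_N+\sqrt{\frac{8\beta_N\log(2/\delta)}N}+\frac{4\log(2/\delta)}N .
\]

The same quantity governs robust optimization. A decision that is feasible on the whole ellipsoid violates the original random constraint with probability at most $V_N$, even if the decision depends on the data. Corollary~\ref{cor}(b) gives the confidence that can be attached to the Chebyshev level itself. Fix $p$, take $\delta=d^{-c}$ with $c>0$ fixed, and let $d$ and then $N$ be sufficiently large. If $c<4/(1-p)$, the uncorrected radius $\lambda^2=d/p$ already gives coverage $1-p$ with confidence $1-\delta$ for every distribution. If $c>4/(1-p)$, the example of Theorem~\ref{thm:lower} shows that even the corrected coverage $1-\beta_N$ cannot be claimed with that confidence.

\section{Conclusions}

We have determined how far the empirical Chebyshev inequality can be strengthened to a statement conditional on the sample, in the limit of large $N$ followed by large $d$. In this limit the worst case is the order-statistic benchmark \eqref{eq:wilks} shifted by $\sqrt{8p\log d/N}$. The constant has a simple source. A nearly extremal distribution needs almost its entire outer shell to fall outside the ellipsoid at once. At best, this asks about $d^2$ Gaussian variables of variance $2$ to stay below a common threshold.

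Two questions are left open. One is the exact worst case in a fixed small dimension. The other is the size of the shift when $N$ grows only polynomially with $d$, where our compactness argument gives no information.

\end{document}
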